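# Completing Low-Rank Sign Matrices Without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of predicting the signs of an $m\times n$ matrix of rank $r$ from the signs of randomly sampled entries. About $r(m+n)/\varepsilon$ observations determine all but an $\varepsilon$ fraction of the signs, but the estimator behind this fact takes time exponential in $m+n$. Efficient estimators either assume a margin or a random model for the factors, or are only guaranteed to work with $(m+n)\,\varepsilon^{-\Theta(r)}$ observations. We show that $O(r^6(m+n)\log(1/\varepsilon)/\varepsilon)$ observations suffice for an algorithm that runs in time $2^{\mathrm{poly}(r/\varepsilon)}\,\mathrm{poly}(m,n)$ and outputs a matrix of rank $r$. Nothing is assumed about the factors. This determines the sample complexity of polynomial-time completion, for all fixed $r$ and $\varepsilon$, up to a factor $O(r^5\log(1/\varepsilon))$. The guarantee extends to unknown non-uniform sampling and to misspecified models. When the signs are flipped at random, or only positive entries are revealed, we show that $O(r^6(m+n)/\varepsilon^2)$ observations suffice.

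## 1 Introduction

Many prediction tasks amount to filling in a table of yes/no answers. A basic model gives each user a vector $x_i\in\mathbb R^r$ and each item a vector $y_j\in\mathbb R^r$, and sets $Y_{ij}=\operatorname{sign}\langle x_i,y_j\rangle\in\{\pm1\}$. Such a matrix is said to have *sign rank* at most $r$. Networks in which nearby points are linked have the same form.

Srebro, Alon and Jaakkola (2004) showed that this model can be learned from a number of entries nearly linear in its number of parameters. Their estimator searches over all matrices of rank $r$. Can an algorithm that is polynomial in the size of the matrix make comparably good use of the data? We show that it can, for every fixed rank and accuracy.

The usual way to gain efficiency is to replace rank by a norm. This makes the guarantee depend on a margin, and a low-rank matrix need not have one. Its factors may form clusters inside clusters, at unrelated scales and along unrelated directions. Spectral methods need no margin, but they treat $Y$ itself as approximately low rank, and the rank of that approximation grows like $\varepsilon^{-\Theta(r)}$.

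Our algorithms keep a probability distribution over candidate vectors for each row and each column. Each distribution is put in radial isotropic position by its own linear map. This gives every row-column pair an average margin of order $1/r^2$, although each row and column uses only $r$ features. If the current prediction is poor, a semidefinite program built from these features separates the true factors from the current distributions, and a multiplicative update moves toward them. Our contributions are as follows.

1. We complete any matrix of sign rank $r$ from $O(r^6(m+n)\log(1/\varepsilon)/\varepsilon)$ entries, against a lower bound of $\Omega(r(m+n)/\varepsilon)$. To our knowledge, all earlier margin-free bounds for algorithms polynomial in $m+n$ are exponential in $r$.
2. The sampling distribution may be unknown and may depend on the entries. Its distance from a product distribution affects the running time, but not the sample size.
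3. We obtain $O(r^6(m+n)/\varepsilon^2)$ for noisy and positive-only observations, and we extend the noiseless result to real values seen through unknown monotone links.

The running time is exponential in $\mathrm{poly}(r/\varepsilon)$. Superpolynomial dependence on $1/\varepsilon$ is unavoidable for algorithms with rank-$r$ output, unless $\mathsf{NP}=\mathsf{RP}$.

**Outline of the paper.** Section 2 defines the settings and works out what existing results give. Section 3 presents the algorithms and their guarantees. Section 4 treats monotone links, and Section 5 discusses computation.

**Related Work.** Margin-based factorization is due to Srebro, Rennie and Jaakkola (2004). One-bit matrix completion (Davenport et al., 2014; Cai and Zhou, 2013; Bhaskar and Javanmard, 2015) assumes bounded entries and a smooth random link, and its bounds degenerate as the link approaches a threshold. Hsieh, Natarajan and Dhillon (2015) study positive-only observations under a nuclear norm bound. For signs of dense random measurements, the fast rate is known (see Chen, Mazumdar and Yuan, 2026, Section 4.4), but that theory does not cover sampled entries.

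Our tools have a long history. Radial isotropy entered the study of sign rank through Forster (2002). Blum et al. (1998) rescaled data to learn a noisy halfspace, and Diakonikolas, Kane and Tzamos (2021) used Forster's transform for this purpose. In those learning problems the feature vectors are observed, whereas here both factors are hidden. We also use cut-norm approximation (Frieze and Kannan, 1999; Alon and Naor, 2006; Guédon and Vershynin, 2016), guessing the values of sampled variables (Arora, Karger and Karpinski, 1995), and multiplicative weights.

## 2 Problem Settings

Throughout, $C$ denotes an absolute constant and $\varepsilon,\delta\in(0,1/2)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and set $\operatorname{sign}0=0$. We assume $2\le r\le\min(m,n)$.

### 2.1 Noiseless setting

We observe $N$ independent triples $(i,j,s)$ from an unknown distribution $D$ on $[m]\times[n]\times\{\pm1\}$. Let $p$ and $q$ be its row and column marginals. We call $D$ *$L$-spread* if
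$$D(i,j)\le L\,p_iq_j\qquad\text{for all }i,j,$$
and we assume that such an $L$ is known. Every product distribution is $1$-spread. Sampling probabilities within constant factors of uniform give constant $L$, however they depend on the entries. Define
$$\operatorname{err}(X)=\Pr_D[sX_{ij}\le0],\qquad \mathrm{OPT}=\min_{\operatorname{rank}X\le r}\operatorname{err}(X).$$
The noiseless case is $s=Y_{ij}$ with $Y$ of sign rank at most $r$, so that $\mathrm{OPT}=0$. Our guarantee also covers $\mathrm{OPT}>0$.

**The statistical limit.** The counting argument of Srebro, Alon and Jaakkola (2004) shows that any rank-$r$ matrix consistent with $O(r(m+n)\log(1/\varepsilon)/\varepsilon)$ noiseless observations has error at most $\varepsilon$, with high probability.

The standard construction of Ehrenfeucht et al. (1989) nearly matches this. Suppose $m\ge n$ and $\varepsilon\le1/8$. Sample rows uniformly, spread mass $8\varepsilon$ evenly over $r-1$ columns of random signs, and make all other columns equal to $+1$. The rank is at most $r$. If $N\le m(r-1)/(16\varepsilon)$, each random entry is unseen with probability at least $1/2$. Every estimator then has expected error at least $2\varepsilon$.

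**Hardness of applying margin bounds.** If unit factors achieve margin $\gamma$ on all but an $\varepsilon$ fraction of entries, margin bounds require about $(m+n)/(\gamma^2\varepsilon)$ observations. Even for uniformly random factors we have $\gamma\approx\varepsilon/\sqrt r$, which gives $r(m+n)/\varepsilon^3$. For general factors, $\gamma$ can be arbitrarily small.

**Hardness of applying spectral methods.** The rows of $Y$ form a class of VC dimension at most $r$. By Haussler (1995), they lie within normalized Hamming distance $\varepsilon$ of $k=(C/\varepsilon)^r$ representatives. Under uniform sampling, singular value thresholding (Chatterjee, 2015; Xu, 2018) therefore has error of order $\varepsilon+k(m+n)/N$, up to logarithms. This calls for
$$N\approx(m+n)(C/\varepsilon)^{r+1}.$$
Treating the observations as a constraint satisfaction problem on an expander (Barak, Raghavendra and Steurer, 2011) likewise calls for degree polynomial in $k$.

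### 2.2 Noisy and positive-only settings

Here $Y$ is any sign matrix, $\operatorname{err}(X)=\Pr_{p\times q}[Y_{ij}X_{ij}\le0]$, and OPT is again the minimum over rank $r$. We consider two observation models.

*Random flips.* Pairs are drawn independently from an unknown $p\times q$. Positive and negative signs are flipped independently with known probabilities $\rho_+$ and $\rho_-$, where $\kappa=1-\rho_+-\rho_->0$. Starting from $W=0$, each observation $(i,j,s)$ adds $(s+\rho_+-\rho_-)/(\kappa N)$ to $W_{ij}$.

*Positive entries only.* Now $p$ and $q$ are uniform, and we see $N$ independent uniform draws from the positive entries of $Y$. Their density $\pi>0$ is known. If $(i,j)$ is drawn $N_{ij}$ times, let $W_{ij}=2\pi N_{ij}/N-1/(mn)$. Put $\kappa=1$.

In both models $\mathbb E W_{ij}=p_iq_jY_{ij}$. These are the unbiased corrections of Natarajan et al. (2013) and Hsieh, Natarajan and Dhillon (2015). We take $L=1$ in both.

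**Hardness of the fast rate.** Give each row and column a random color $c\in[k]$, and let $Y_{ij}$ be the sign of $\cos(\pi/k)-\cos(2\pi(c_i-c_j)/k)$, where $\pi$ now has its usual meaning. The sign rank is at most 3, and the sampled positive entries form a bipartite planted coloring instance. Efficient recovery of planted colorings is conjectured to need average degree of order $k^2$ (see Bandeira et al., 2021). With $\varepsilon\approx1/k$, this suggests that $(m+n)/\varepsilon^2$ is the right target for positive-only data. This is evidence only, and none of our results relies on it.

## 3 Proposed Algorithms for Sign Matrix Completion

We present two algorithms, SignMC and NoisySignMC. They share a search procedure and differ in the test that guides it. The proofs are in Appendix A.

### 3.1 The Search Procedure

We first restrict the factors to a finite set that does not depend on the matrix or its size. A grid of fixed precision would lose the small scales, so we use a different construction.

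**Lemma 1.** *Given $r$ and $\zeta\in(0,1/2)$, one can compute in time $2^{\mathrm{poly}(r/\zeta)}$ a finite set $U\subset\mathbb Q^r$ with the following properties.*

*(a) $\langle x,y\rangle\ne0$ for all $x,y\in U$.*

*(b) For every $X$ of rank at most $r$ with no zero entry, and every product distribution $p\times q$, there are $x_i^*,y_j^*\in U$ with $\Pr_{p\times q}[X_{ij}\langle x_i^*,y_j^*\rangle\le0]\le\zeta$.*

We take $\zeta=\varepsilon/(32Lr^2)$. Perturbing the factors of an optimal matrix removes its zero entries without increasing its error. Lemma 1 then gives a *target* $X^*_{ij}=\langle x_i^*,y_j^*\rangle$ with
$$\operatorname{err}(X^*)\le\mathrm{OPT}+\frac{\varepsilon}{32r^2}.\tag{1}$$
The target is used only in the analysis.

A *state* $\mu$ assigns a distribution $\mu_v$ on $U$ to every row or column $v$. Rows and columns are treated as disjoint index sets. We write $\mathbb E_\mu$ for expectation over independent $x\sim\mu_i$ and $y\sim\mu_j$.

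**Lemma 2.** *From $\mu_v$ alone one can compute a matrix $G_v\in\mathbb R^{r\times r}$ and a map $\varphi_v$ from $U$ to the unit ball of $\mathbb R^r$, such that $G_i^\top G_j\neq0$ for every row $i$ and column $j$. Moreover, the quantities*
$$A_{ij}=\frac{G_i^\top G_j}{\|G_i^\top G_j\|_F},\qquad Z_{ij}(x,y)=\varphi_i(x)^\top A_{ij}\,\varphi_j(y)$$
*satisfy:*

*(a) $|Z_{ij}(x,y)|\le1$, and $Z_{ij}(x,y)$ is a nonnegative multiple of $\langle x,y\rangle$;*

*(b) $\mathbb E_\mu Z_{ij}^2\ge1/(4r^2)$.*

The prediction of a state is the matrix
$$X(\mu)_{ij}=\big\langle G_i\,\mathbb E_{\mu_i}\varphi_i,\ G_j\,\mathbb E_{\mu_j}\varphi_j\big\rangle.\tag{2}$$
It has rank at most $r$, and its entries have the same signs as $\mathbb E_\mu Z_{ij}$. We call $\mu$ *good* if $\operatorname{err}(X(\mu))\le32r^2\,\mathrm{OPT}+\varepsilon$.

Let $\hat p,\hat q$ be the empirical row and column marginals. In the positive-only model, let them be uniform instead. A *test* is a family of functions $g_{ij}:U\times U\to[-1,1]$. Its *advantage* is
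$$\operatorname{adv}(g)=\sum_{i,j}\hat p_i\hat q_j\big(g_{ij}(x_i^*,y_j^*)-\mathbb E_\mu g_{ij}\big).$$
We set $g_{ij}=0$ whenever $\hat p_i\hat q_j=0$.

Let $\theta=\varepsilon/(100Lr^2)$ and $T=\lceil128\,\theta^{-2}\log|U|\rceil+1$. A *run* starts with every $\mu_v$ uniform and performs $T$ rounds of the following steps.

1. Record $X(\mu)$, compute a test $g$ from $\mu$ and the data, and toss a fair coin.
2. On heads, draw $j\sim\hat q$ and a uniform $y\in U$. For every row $i$, multiply $\mu_i(x)$ by $1+\theta g_{ij}(x,y)/8$ and renormalize.
3. On tails, draw $i\sim\hat p$ and a uniform $x\in U$, and update every column in the same way.

**Lemma 3.** *Suppose the test has advantage at least $\theta$ at every state that is not good. Then a run records the prediction of a good state with probability at least $(\theta/(16|U|))^T$.*

This probability does not depend on $m$ or $n$. Both algorithms perform $\lceil(16|U|/\theta)^T\log(2/\delta)\rceil$ independent runs on the same data, and then select one recorded matrix.

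A test must be bounded and defined on all pairs, whereas the data are sparse. The next lemma bridges this gap. For a matrix $B$ with blocks $B_{ij}\in\mathbb R^{d\times d}$, let
$$\|B\|_\square=\max\Big\{\sum_{i,j}u_i^\top B_{ij}v_j:\ \|u_i\|\le1,\ \|v_j\|\le1\Big\}.$$

**Lemma 4.** *Given a block matrix $\hat B$, bounds $c_{ij}\ge0$ and a tolerance $\xi>0$, one can compute in polynomial time a block matrix $M$ with $\|M_{ij}\|\le c_{ij}$ such that*
$$\|M-\hat B\|_\square\le8\|B'-\hat B\|_\square+\xi$$
*for every $B'$ with $\|B'_{ij}\|\le c_{ij}$.*

### 3.2 Completion in the Noiseless Setting (SignMC)

To obtain the rate $1/\varepsilon$, we use only the observations that the current state gets wrong. On such an observation, consider $sZ_{ij}-Z_{ij}^2$. It is nonnegative at the target whenever the target predicts $s$ correctly. Its mean under $\mu$ is at most $-1/(4r^2)$. Each such mistake therefore contributes a gap that does not shrink with $\varepsilon$.

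This quantity is bilinear in suitable features. Define
$$\Phi_v=(\varphi_v,\ \varphi_v\otimes\varphi_v),\qquad K_{ij}(s)=\operatorname{diag}\big(sA_{ij},\ -A_{ij}\otimes A_{ij}\big).$$
Then $\|\Phi_v\|\le\sqrt2$, $\|K_{ij}(s)\|\le1$, and
$$\Phi_i(x)^\top K_{ij}(s)\,\Phi_j(y)=sZ_{ij}(x,y)-Z_{ij}(x,y)^2.\tag{3}$$

Starting from $\hat B=0$, SignMC adds $K_{ij}(s)/N$ to $\hat B_{ij}$ for each observation with $sX(\mu)_{ij}\le0$. Let $\alpha=1/(6000r^2)$. The algorithm applies Lemma 4 with $c_{ij}=4L\hat p_i\hat q_j$ and tolerance $\alpha\varepsilon$, and uses the test
$$g_{ij}(x,y)=\frac{\Phi_i(x)^\top M_{ij}\,\Phi_j(y)}{8L\,\hat p_i\hat q_j}.\tag{4}$$
It returns the recorded matrix $\hat X$ with the fewest mistakes on the sample.

**Theorem 1 (Main Result 1).** *Suppose $D$ is $L$-spread and*
$$N\ge\frac{Cr^4}{\varepsilon}\Big(r^2(m+n)\log\frac1\varepsilon+\log\frac1\delta\Big).$$
*Then SignMC runs in time $2^{\mathrm{poly}(rL/\varepsilon)}\,\mathrm{poly}(m,n,N)$ and returns $\hat X$ of rank at most $r$. With probability at least $1-\delta$,*
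$$\operatorname{err}(\hat X)\le64r^2\,\mathrm{OPT}+3\varepsilon .$$

For noiseless data, the sample size is within $O(r^5\log(1/\varepsilon))$ of the lower bound in Section 2.1. It contains no factor $\log(m+n)$, so a constant average number of observations per row and column is enough.

### 3.3 Completion in the Noisy Settings (NoisySignMC)

With noise, mistakes cannot be identified. We use the perceptron loss $|Z_{ij}|-Y_{ij}Z_{ij}$ instead. Its first term needs no data, and its second is linear in $Y$.

Let $\xi=\varepsilon/(1000r^2)$. NoisySignMC applies Lemma 4 to $\hat B_{ij}=W_{ij}A_{ij}$, with $c_{ij}=\hat p_i\hat q_j$ and tolerance $\xi$. It uses the test
$$g_{ij}(x,y)=\frac12\left(\frac{\varphi_i(x)^\top M_{ij}\,\varphi_j(y)}{\hat p_i\hat q_j}-|Z_{ij}(x,y)|\right),\tag{5}$$
and returns the recorded matrix $\hat X$ that maximizes $\sum_{i,j}W_{ij}\operatorname{sign}\hat X_{ij}$.

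**Theorem 2 (Main Result 2).** *In either model of Section 2.2, suppose*
$$N\ge\frac{Cr^4}{\kappa^2\varepsilon^2}\Big(r^2(m+n)+\log\frac1\delta\Big).$$
*Then NoisySignMC runs in time $2^{\mathrm{poly}(r/\varepsilon)}\,\mathrm{poly}(m,n,N)$ and returns $\hat X$ of rank at most $r$. With probability at least $1-\delta$,*
$$\operatorname{err}(\hat X)\le64r^2\,\mathrm{OPT}+3\varepsilon .$$

Here OPT is measured against the clean matrix $Y$, so it is zero when $Y$ has sign rank at most $r$. The exponent of $\varepsilon$ is the one suggested by planted coloring at rank 3, and it does not grow with the rank.

## 4 Completion under Unknown Monotone Links

Ganti, Balzano and Willett (2015) consider a low-rank matrix observed through an unknown monotone Lipschitz function. For noiseless observations, Theorem 1 lets us drop continuity and allow a different function in each row.

**Corollary 1.** *Let $R_{ij}=f_i(\langle x_i,y_j\rangle)$, where $x_i,y_j\in\mathbb R^r$ and each $f_i:\mathbb R\to[0,1]$ is nondecreasing. Suppose we observe the values of $R$ at $N$ independent pairs from an $L$-spread distribution $D$, with $N$ as in Theorem 1. Then, within the time bound of Theorem 1, one can compute $\hat R$ such that $\mathbb E_D|\hat R_{ij}-R_{ij}|\le4\varepsilon$ with probability at least $1-\delta$.*

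## 5 Optimization Techniques and Running Time

The optimization in Lemma 4 is a semidefinite program. Let $\Gamma(B)$ be the maximum of $\sum_{i,j}\mathbb E[u_i^\top B_{ij}v_j]$ over jointly distributed random vectors with $\mathbb E\|u_i\|^2\le1$ and $\mathbb E\|v_j\|^2\le1$. This is a linear optimization over their second-moment matrix. By semidefinite duality, minimizing $\Gamma(\hat B-M)$ amounts to
$$\min_{M,\lambda}\ \sum_v\lambda_v\quad\text{s.t.}\quad\operatorname{diag}(\lambda_vI_d)\succeq\frac12\begin{pmatrix}0&\hat B-M\\(\hat B-M)^\top&0\end{pmatrix},\quad\|M_{ij}\|\le c_{ij}.\tag{6}$$
After fixing the blocks with $c_{ij}=0$, the program is strictly feasible and has polynomially bounded solutions. It can therefore be solved to the required tolerance in polynomial time.

Both $T$ and $\log|U|$ are polynomial in $rL/\varepsilon$, so there are $2^{\mathrm{poly}(rL/\varepsilon)}\log(2/\delta)$ rounds in total. Each round solves (6) once and applies Lemma 2 to each row and column. One application takes time polynomial in the description length of $U$ and $\mu_v$. This gives the stated running times.

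The states, features and predictions can be kept rational. Only the normalization of $A_{ij}$ needs to be approximated. The proofs give advantage at least $1.5\theta$, while Lemma 3 needs $\theta$, so tests may be computed and rounded to within $\theta/10$.

Finally, consider an algorithm with rank-$r$ output whose running time is also polynomial in $1/\varepsilon$. Run it on uniform samples from a given sign matrix, with $r=3$ and error below $1/(mn)$. If the sign rank is at most 3, the output realizes every sign, and this can be checked. Deciding whether the sign rank is at most 3 is NP-hard (Bhangale and Kopparty, 2015). Such an algorithm would therefore imply $\mathsf{NP}=\mathsf{RP}$.

## 6 Conclusions

For every fixed rank and accuracy, polynomial-time completion of sign matrices needs only $\mathrm{poly}(r)\log(1/\varepsilon)$ times as many noiseless observations as unrestricted estimation. Random flips and positive-only sampling cost at most one further power of $1/\varepsilon$. The algorithms establish what is possible and are not meant to be practical. We have not determined the best exponent of $r$, or proved a computational lower bound for the noisy settings. It also remains open whether an algorithm with unrestricted output can match these sample sizes in time polynomial in $1/\varepsilon$.

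## A Proofs

### A.1 Proof of Lemma 1

We use the following consequence of Basu, Pollack and Roy (2006, Chapter 13). Take $S$ nonzero integer polynomials in $k$ variables, with degree at most $\Delta\ge2$ and coefficients of bit length $\tau$. In time $(S\Delta)^{O(k)}\mathrm{poly}(\tau)$, one can compute a set of rational points that realizes every realizable pattern of nonzero signs.

*Representatives of cells.* For a list $\mathcal W$ of vectors in $\mathbb R^r$, let $\mathcal C(\mathcal W)$ list the vectors
$$F\operatorname{adj}(F^\top F)\mathbf 1,$$
where $F$ ranges over matrices with between 1 and $r$ columns from $\pm\mathcal W$. This list has at most $(2|\mathcal W|+1)^r$ members. Each is a polynomial of degree at most $2r$ in the coordinates of $\mathcal W$.

Suppose $\mathcal W$ has a nonzero member and $z$ is orthogonal to none of its nonzero members. We claim that some $z'\in\mathcal C(\mathcal W)$ has $\operatorname{sign}\langle z',w\rangle=\operatorname{sign}\langle z,w\rangle$ for all $w\in\mathcal W$.

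To see this, discard zero vectors and flip signs so that $\langle z,w\rangle>0$ throughout. The polyhedron $\{u:\langle u,w\rangle\ge1\text{ for all }w\}$ is nonempty. A minimal face of it has the form $\{u:F^\top u=\mathbf 1\}$, where $F$ consists of linearly independent members of the list. This face contains $F(F^\top F)^{-1}\mathbf 1$, which is a positive multiple of a member of $\mathcal C(\mathcal W)$. The claim follows.

*Approximating $X$.* Write $X_{ij}=\langle x_i,y_j\rangle$. The sets
$$\{j:\operatorname{sign}\langle x,y_j\rangle\ne\operatorname{sign}\langle x',y_j\rangle\},\qquad x,x'\in\mathbb R^r,$$
form a class of VC dimension $O(r)$. By Haussler and Welzl (1987), some $t=O((r/\zeta)\log(r/\zeta))$ columns meet every such set of $q$-measure greater than $\zeta$. Let $\mathcal W_0$ list their vectors, and put $\mathcal W_1=\mathcal C(\mathcal W_0)$ and $\mathcal W_2=\mathcal C(\mathcal W_1)$.

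Choose $x_i'\in\mathcal W_1$ with the same signs as $x_i$ on $\mathcal W_0$. For each $i$, we then have $X_{ij}\langle x_i',y_j\rangle>0$ outside a set of columns of measure at most $\zeta$. Next apply the claim to a small generic perturbation of $y_j$. This gives $y_j'\in\mathcal W_2$ that preserves every nonzero sign of $\langle x_i',y_j\rangle$. Hence $X_{ij}\langle x_i',y_j'\rangle>0$ with probability at least $1-\zeta$.

*Removing the dependence on $X$.* Regard the $tr$ coordinates of $\mathcal W_0$ as variables. The inner products between $\mathcal W_1$ and $\mathcal W_2$ are $2^{O(r^2\log t)}$ polynomials of degree $O(r^2)$, with coefficients of bit length $\mathrm{poly}(r)$. Apply the cited algorithm to those that are not identically zero. Let $U_0$ collect the values of $\mathcal W_1$ and $\mathcal W_2$ at all the resulting points. This takes time $2^{\mathrm{poly}(r/\zeta)}$.

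A small generic perturbation of the actual $\mathcal W_0$ makes all these polynomials nonzero and preserves the signs that were already nonzero. One of the computed points has the same pattern. Thus $U_0$ satisfies (b).

Scale $U_0$ to integer vectors, with entries at most $H\ge1$ in absolute value, and let $U=\{u+e_1/(4H):u\in U_0\}$. Each inner product changes by
$$\frac1{4H}\Big(u_1+v_1+\frac1{4H}\Big).$$
This change is nonzero and smaller than 1 in absolute value. So (a) holds and (b) is preserved. ∎

### A.2 Proof of Lemma 2

We use the algorithmic Forster theorem of Diakonikolas, Kane and Tzamos (2021). Given a multiset of nonzero rational vectors in $\mathbb R^r$, it finds in polynomial time a nonzero subspace $V$ and an invertible map $S:V\to V$ with two properties. First, $V$ contains at least a $\dim V/r$ fraction of the vectors. Second, the average of $(Sx)(Sx)^\top/\|Sx\|^2$ over those vectors is at least $0.9\,\Pi/\dim V$ in the semidefinite order. Here $\Pi$ is the orthogonal projection onto $V$.

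Apply this theorem to a multiset of size $O(r|U|)$ whose distribution is within $1/(10r)$ of $\mu_v$ in $\ell_1$. Call the outputs $V_v,S_v,\Pi_v$. For $x\in U\cap V_v$, choose a rational $w_v(x)$ between $0.99/\|S_vx\|$ and $1/\|S_vx\|$, and let $\varphi_v(x)=w_v(x)S_vx$. For other $x$, let $w_v(x)=0$ and $\varphi_v(x)=0$. Put $G_v=S_v^{-1}\Pi_v$. Then $G_v\varphi_v(x)=w_v(x)x$. Since $\varphi_v\varphi_v^\top\preceq\Pi_v$, we also have
$$\Sigma_v:=\mathbb E_{\mu_v}\varphi_v\varphi_v^\top\succeq\frac{0.99^2\cdot0.9-0.1}{r}\,\Pi_v\succeq\frac{\Pi_v}{2r}.$$

For a row $i$ and a column $j$,
$$\varphi_i(x)^\top G_i^\top G_j\,\varphi_j(y)=w_i(x)w_j(y)\langle x,y\rangle.$$
By Lemma 1(a), this is nonzero for $x\in U\cap V_i$ and $y\in U\cap V_j$. Hence $G_i^\top G_j\ne0$. The same identity, together with $\|A_{ij}\|\le1$, proves (a). Finally, $A_{ij}=\Pi_iA_{ij}\Pi_j$, so
$$\mathbb E_\mu Z_{ij}^2=\operatorname{tr}(A_{ij}^\top\Sigma_iA_{ij}\Sigma_j)\ge\frac{\|A_{ij}\|_F^2}{4r^2}=\frac1{4r^2}.\qquad∎$$

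### A.3 Proof of Lemma 3

Consider the potential
$$\Psi=\sum_i\hat p_i\log\frac1{\mu_i(x_i^*)}+\sum_j\hat q_j\log\frac1{\mu_j(y_j^*)}.$$
It is nonnegative and starts at $2\log|U|$. At a state that is not good, define
$$a(j,y)=\sum_i\hat p_i\big(g_{ij}(x_i^*,y)-\mathbb E_{x\sim\mu_i}g_{ij}(x,y)\big),$$
$$b(i,x)=\sum_j\hat q_j\big(g_{ij}(x,y_j^*)-\mathbb E_{y\sim\mu_j}g_{ij}(x,y)\big).$$
Both are at most 2, and
$$\theta\le\operatorname{adv}(g)=\mathbb E_{j\sim\hat q}\,a(j,y_j^*)+\mathbb E_{i\sim\hat p}\,\mathbb E_{x\sim\mu_i}b(i,x).$$
Therefore $\mathbb E_j\max_ya(j,y)\ge\theta/2$ or $\mathbb E_i\max_xb(i,x)\ge\theta/2$. The two cases are symmetric, so assume the first. Then $\max_ya(j,y)\ge\theta/4$ with probability at least $\theta/8$ over $j$. With probability at least $\theta/(16|U|)$, the round thus updates the rows using a pair with $a(j,y)\ge\theta/4$.

Let $\eta=\theta/8$. Since $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$, such an update decreases $\Psi$ by
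$$\sum_i\hat p_i\log\frac{1+\eta g_{ij}(x_i^*,y)}{1+\eta\,\mathbb E_{x\sim\mu_i}g_{ij}(x,y)}\ge\eta\,a(j,y)-\eta^2\ge\frac{\theta^2}{64}.$$

Call a round successful if a good state has been recorded by then, or if $\Psi$ decreases by at least $\theta^2/64$. Given the past, each round is successful with probability at least $\theta/(16|U|)$. If all $T$ rounds are successful, a good state has been recorded, because $T\theta^2/64>2\log|U|$. ∎

### A.4 Proof of Lemma 4

We show that $\|B\|_\square\le\Gamma(B)\le8\|B\|_\square$, following the classical truncation proof of Grothendieck's inequality. The first inequality is immediate.

For the second, take optimal random vectors in the definition of $\Gamma(B)$. We may take them jointly Gaussian and centered, since only second moments matter. Then $\mathbb E\|u_i\|^4\le3$. Let $u_i'$ be the projection of $u_i$ onto the ball of radius 2, and let $u_i''=u_i-u_i'$. Because $\|u_i''\|=(\|u_i\|-2)_+\le\|u_i\|^2/8$, we have $\mathbb E\|u_i''\|^2\le1/16$. Split $v_j$ in the same way. Taking expectations in
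$$u^\top Bv=u'^\top Bv'+u''^\top Bv+u'^\top Bv''$$
gives $\Gamma(B)\le4\|B\|_\square+\Gamma(B)/4+\Gamma(B)/4$, as required.

Now let $M$ solve (6) to within $\xi$. For every feasible $B'$,
$$\|\hat B-M\|_\square\le\Gamma(\hat B-M)\le\Gamma(\hat B-B')+\xi\le8\|\hat B-B'\|_\square+\xi.\qquad∎$$

### A.5 Proof of Theorem 1

*Uniform convergence.* We use the following form of the theorem of Li, Long and Srinivasan (2001). Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $k$, and let $\alpha,\nu\in(0,1/2]$. If $N\ge C(k\log(1/\nu)+\log(1/\delta))/(\alpha^2\nu)$, then with probability at least $1-\delta$ the empirical means satisfy
$$|\hat{\mathbb E}f-\mathbb Ef|\le\alpha(\mathbb Ef+\nu)\qquad\text{for all }f\in\mathcal F.\tag{7}$$

We apply it to three classes:

1. indicators of sets of rows or of sets of columns;
2. the mistake indicators $\chi_X(i,j,s)=\mathbf 1\{sX_{ij}\le0\}$, where $\operatorname{rank}X\le r$;
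3. the positive and negative parts of $h(i,j,s)=\chi_X(i,j,s)\,u_i^\top K_{ij}(s)v_j$.

In the third class, the parameters are the factors of $X$, all matrices $G_v$ with $G_i^\top G_j\ne0$, and all $u_i,v_j$ in the unit ball. These are $k_0=O(r^2(m+n))$ real numbers. When $\chi_X=1$, we can write $h=P/\sqrt Q-P'/Q$, where $Q=\|G_i^\top G_j\|_F^2$ and $P,P'$ are polynomials of bounded degree. For a fixed observation and threshold $\tau$, the comparison of $h$ with $\tau$ is determined by the signs of
$$X_{ij},\qquad P,\qquad\tau Q+P',\qquad P^2Q-(\tau Q+P')^2.$$

Any $S\ge k_0$ polynomials of bounded degree in $k_0$ variables have at most $(CS/k_0)^{k_0}$ sign patterns (Warren, 1968; Pollack and Roy, 1993). Shattering $t\ge k_0$ points therefore requires $2^t\le(Ct/k_0)^{k_0}$, so the pseudo-dimension is $O(k_0)$. The same argument covers the second class, and the first has dimension at most $m+n$.

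Thus (7) holds for all three classes, with $\alpha=1/(6000r^2)$ and $\nu=\varepsilon$, with probability at least $1-\delta/2$. We fix such a sample. The bounds then hold for all states at once, including states that depend on the sample.

*Approximating the population matrix.* Let $\mu$ be a state that is not good. Write $e=\operatorname{err}(X(\mu))$ and $\chi=\chi_{X(\mu)}$. By (1),
$$e>\varepsilon,\qquad\operatorname{err}(X^*)<\frac{e}{32r^2}.\tag{8}$$
Define $B_{ij}=\sum_sD(i,j,s)\chi(i,j,s)K_{ij}(s)$. Every function $h$ associated with this state has $\mathbb E|h|\le e$. Applying (7) to its two parts gives
$$\|\hat B-B\|_\square\le\alpha(e+2\varepsilon)\le3\alpha e.$$

Let $I=\{i:p_i>2\hat p_i\}$. By (7), $p(I)/2\le\alpha(p(I)+\varepsilon)$, so $p(I)\le4\alpha\varepsilon$. The same bound holds for $J=\{j:q_j>2\hat q_j\}$. Let $B'$ be $B$ with the block rows in $I$ and block columns in $J$ set to zero. Since $\|B_{ij}\|\le D(i,j)\le Lp_iq_j$,
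$$\|B'_{ij}\|\le4L\hat p_i\hat q_j,\qquad\|B-B'\|_\square\le p(I)+q(J)\le8\alpha e.$$
Lemma 4 gives $\|M-\hat B\|_\square\le8\cdot11\alpha e+\alpha\varepsilon\le89\alpha e$. Hence
$$\|M-B\|_\square\le92\alpha e.\tag{9}$$

*The advantage.* Stack the vectors $\Phi_i(x_i^*)$ into $a$ and the vectors $\Phi_j(y_j^*)$ into $b$. Stack the means $\mathbb E_{\mu_i}\Phi_i$ and $\mathbb E_{\mu_j}\Phi_j$ into $\bar a$ and $\bar b$. Write $Z^*_{ij}=Z_{ij}(x_i^*,y_j^*)$.

If $sX^*_{ij}>0$, Lemma 2(a) gives $sZ^*_{ij}=|Z^*_{ij}|\ge(Z^*_{ij})^2$. Otherwise $sZ^*_{ij}-(Z^*_{ij})^2\ge-2$. By (3) and (8),
$$a^\top Bb=\mathbb E_D\big[\chi\,(sZ^*_{ij}-(Z^*_{ij})^2)\big]\ge-2\operatorname{err}(X^*)\ge-\frac{e}{16r^2}.$$
When $\chi=1$, (2) gives $s\,\mathbb E_\mu Z_{ij}\le0$. So Lemma 2(b) yields
$$\bar a^\top B\bar b=\mathbb E_D\big[\chi\,(s\,\mathbb E_\mu Z_{ij}-\mathbb E_\mu Z_{ij}^2)\big]\le-\frac{e}{4r^2}.$$

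All blocks of these four vectors have norm at most $\sqrt2$. By (9), replacing $B$ with $M$ changes each bilinear form by at most $184\alpha e$. The test (4) takes values in $[-1,1]$, and
$$8L\operatorname{adv}(g)=a^\top Mb-\bar a^\top M\bar b\ge\frac e{r^2}\Big(\frac14-\frac1{16}-\frac{368}{6000}\Big)\ge\frac{\varepsilon}{8r^2}.$$
Thus $\operatorname{adv}(g)\ge\varepsilon/(64Lr^2)\ge1.5\theta$.

*Selection.* By Lemma 3, with probability at least $1-\delta/2$ some run records a matrix with error at most $e_0=32r^2\,\mathrm{OPT}+\varepsilon$. Applying (7) to that matrix and to $\hat X$ gives
$$(1-\alpha)\operatorname{err}(\hat X)\le(1+\alpha)e_0+2\alpha\varepsilon.$$
Hence $\operatorname{err}(\hat X)\le2e_0$. The running time was bounded in Section 5. ∎

### A.6 Proof of Theorem 2

*Uniform convergence.* Consider the functions $h_{ij}=u_i^\top A_{ij}v_j$, with $u_i,v_j$ in the unit ball, and the functions $h_{ij}=\operatorname{sign}X_{ij}$, with $\operatorname{rank}X\le r$. Up to a deterministic term, $\sum_{i,j}W_{ij}h_{ij}$ is an average of $N$ independent variables bounded by $2/\kappa$. The counting argument of Section A.5 bounds the pseudo-dimension of these variables by $O(r^2(m+n))$.

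Rescale them to $[0,1]$ and apply (7) with $\nu=1/2$ and with $\alpha$ a small multiple of $\kappa\xi$. In the random flips model, do the same for indicators of sets of rows and columns. With probability at least $1-\delta/2$, for all such $h$,
$$\Big|\sum_{i,j}(W_{ij}-p_iq_jY_{ij})h_{ij}\Big|\le\xi,\qquad\|\hat p-p\|_1\le\xi,\qquad\|\hat q-q\|_1\le\xi.\tag{10}$$
We fix such a sample.

*The advantage.* Let $\mu$ be a state that is not good, with error $e$, so that (8) holds. The matrix $B'_{ij}=\hat p_i\hat q_jY_{ij}A_{ij}$ is feasible in Lemma 4, and (10) gives $\|\hat B-B'\|_\square\le3\xi$. Hence $\|M-B'\|_\square\le24\xi+\xi+3\xi=28\xi$. The test (5) takes values in $[-1,1]$, and replacing $M$ by $B'$ gives
$$2\operatorname{adv}(g)\ge\sum_{i,j}\hat p_i\hat q_j\Big[\big(Y_{ij}Z^*_{ij}-|Z^*_{ij}|\big)+\big(\mathbb E_\mu|Z_{ij}|-Y_{ij}\mathbb E_\mu Z_{ij}\big)\Big]-56\xi.$$

The first term in brackets is zero where the target is correct, and is at least $-2$ elsewhere. The second is always nonnegative. Where $Y_{ij}X(\mu)_{ij}\le0$, it is at least $\mathbb E_\mu|Z_{ij}|\ge\mathbb E_\mu Z_{ij}^2\ge1/(4r^2)$. Probabilities under $\hat p\times\hat q$ and $p\times q$ differ by at most $2\xi$. Therefore
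$$2\operatorname{adv}(g)\ge\frac{e-2\xi}{4r^2}-2\big(\operatorname{err}(X^*)+2\xi\big)-56\xi\ge\frac{3e}{16r^2}-61\xi\ge\frac{\varepsilon}{8r^2}.$$
In particular, $\operatorname{adv}(g)\ge1.5\theta$.

*Selection.* By Lemma 3, with probability at least $1-\delta/2$ some recorded matrix has error at most $e_0=32r^2\,\mathrm{OPT}+\varepsilon$. For every $X$,
$$1-2\operatorname{err}(X)\le\sum_{i,j}p_iq_jY_{ij}\operatorname{sign}X_{ij}\le1-\operatorname{err}(X).$$
Together with (10) and the choice of $\hat X$, this gives $\operatorname{err}(\hat X)\le2e_0+2\xi\le64r^2\,\mathrm{OPT}+3\varepsilon$. ∎

### A.7 Proof of Corollary 1

Let $k=\lceil1/\varepsilon\rceil$. For $l=1,\dots,k$, let $Y^{(l)}_{ij}=+1$ if $R_{ij}\ge l/k$, and $-1$ otherwise. Each $f_i$ is nondecreasing and there are finitely many columns. So there are thresholds $t_{il}$ with $Y^{(l)}_{ij}=\operatorname{sign}(\langle x_i,y_j\rangle-t_{il})$, and $Y^{(l)}$ has sign rank at most $r+1$.

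Run SignMC for each $l$ on the same sample, with failure probability $\delta/k$. This changes only the constant in the required sample size. With probability at least $1-\delta$, every output $\hat X^{(l)}$ has error at most $3\varepsilon$. Set
$$\hat R_{ij}=\frac1k\sum_{l=1}^k\mathbf 1\{\hat X^{(l)}_{ij}>0\}.$$
The same average formed from the matrices $Y^{(l)}$ equals $\lfloor kR_{ij}\rfloor/k$. Hence $\mathbb E_D|\hat R_{ij}-R_{ij}|\le3\varepsilon+1/k\le4\varepsilon$. ∎
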